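\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\FF}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}

\begin{document}
\title{Connectivity Does Not Determine the Computational Threshold of Noisy Tensor Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimating an $n\times n\times n$ tensor in polynomial time from noisy, uniformly sampled entries is conjectured to require about $n^{3/2}$ samples, even for rank one. Shah and Yu observed that this is the connectivity threshold of the graph used by collaborative filtering, and asked how the two thresholds are related. We show that a lack of connectivity does not make estimation hard. For any $\kappa\in(0,\frac12)$, we take a uniform sample of $\Theta(n^{3/2-\kappa})$ entries and add a vanishing fraction of entries chosen by polynomial hashing. The resulting pattern satisfies the usual expansion bounds for a uniform pattern. Its shortest even cover has size $\Omega(n^{2\kappa})$, which is the largest possible up to logarithmic factors, and polynomial estimators fail up to that degree. Nevertheless, a polynomial-time algorithm that knows the hash functions estimates rank-one tensors with vanishing maximum entrywise error under a small constant rate of noise. The construction works for every order $d\ge3$. A second construction, of large constant order, tolerates any noise rate below $\frac12$. These results disprove, at constant arity and constant noise, the conjecture that noisy XOR is hard on every expander.
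\end{abstract}

\section{Introduction}

Tensor estimation asks for all entries of a large multiway array, given noisy measurements of a few of them. Its computational difficulty already appears for a sign tensor $x\otimes x\otimes x$ with $x\in\{\pm1\}^n$, when each measurement is flipped with a small constant probability. About $n\log n$ uniformly sampled entries identify the tensor. Known polynomial-time estimators need about $n^{3/2}$, and Barak and Moitra \cite{BM} conjectured that this cannot be improved.

Shah and Yu \cite{SY} gave a collaborative filtering algorithm whose maximum entrywise error (MEE) vanishes with $n^{3/2+\kappa}$ samples. It compares coordinates along paths in a graph built from the observed positions, and this graph becomes connected at about $n^{3/2}$ samples. They suggested this as an explanation of the conjectured lower bound and left the relationship open.

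If connectivity explains the lower bound, then it should do so for any set of observed positions. To test this fairly, one must allow every way of chaining observations together, not only paths in one graph. The general notion is an \emph{even cover}, a set of entries in which every coordinate appears an even number of times. The product of a sign tensor over an even cover equals $1$, so each entry of the cover can be predicted from the others. We are led to the following statement.

\begin{quote}
\textbf{Connectivity hypothesis.} Fix an order $d\ge3$, a noise rate $\eta\in(0,\frac12)$ and $\delta>0$. If the observed positions contain no even cover of size at most $n^\delta$, then no polynomial-size circuit recovers a random sign tensor with high probability.
\end{quote}

This formulation is not stated in \cite{SY}. It agrees with the known lower bounds for restricted algorithms, and stronger forms of it have been proposed as hardness assumptions. We prove that it is false for every $d\ge3$.

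\subsection{Related Literature}

For order three, roughly $n^{3/2}$ uniform samples suffice for alternating minimization \cite{JO}, sum of squares \cite{BM}, spectral methods \cite{MS} and gradient descent \cite{CLPC}. Fewer samples suffice with side information \cite{YX}, or with designs that contain densely observed blocks and fibers \cite{Zhang}. Such designs are full of short even covers. Without noise, rank-one tensors can be completed by Gaussian elimination \cite{SSZ,GL}, but elimination does not tolerate a constant fraction of errors.

Estimating a sign tensor is the noisy $d$-XOR problem. The size at which even covers must appear \cite{GKM,HKM} matches, up to logarithmic factors, the exponent in the running time of the best known algorithms for random instances. See \cite{SH,Mao} for sharp trade-offs with matching low-degree lower bounds. The sum-of-squares lower bounds of Grigoriev \cite{Gri} and Schoenebeck \cite{Sch} use only expansion of the observed positions. Alekhnovich \cite{Ale} suggested that expansion suffices for hardness. Applebaum, Damg{\aa}rd, Ishai, Nielsen and Zichron \cite{ADINZ} formulated the assumption that, for every matrix of constant row weight, noisy codewords are pseudorandom against circuits of size exponential in the dual distance. Over $\FF_2$, the dual distance is the size of the smallest even cover.

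The closest work is that of B{\l}asiok, Lou, Rosen and Sudan \cite{BLRS}, who obtained easy instances of noisy XOR on expanders by a reduction to Reed--Muller decoding. Their graphs are explicit, but they have polylogarithmic arity and, at constant noise, quasi-polynomially many equations. They therefore do not apply to tensors of fixed order. Earlier, Oliveira, Santhanam and Tell \cite{OST} showed that low complexity of an expander's neighbor function can lead to attacks. Algebraic decoding also underlies counterexamples to the low-degree heuristic in other models \cite{HW,BHJK}. We know of no earlier counterexample of constant arity to the hypothesis above.

Our tools come largely from coding theory. We locate errors by the method of Pellikaan \cite{Pel} and Duursma and K\"otter \cite{DK}, in the form used for random errors by Saptharishi, Shpilka and Volk \cite{SSV}. Our parity checks come from a Tanner code \cite{Tan}. Codes whose local views are low-degree polynomials, and which can therefore be multiplied, are studied in \cite{DLZ,KT}. The treatment of large noise uses the symmetry argument of Kudekar et al.\ \cite{KKMPSU}.

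\subsection{Contribution}

We address three questions.
\begin{enumerate}
\item Can a noisy tensor of order three be estimated in polynomial time from a pattern that has no short even covers?
\item Can this happen when the pattern expands as well as a uniform sample of the same size?
\item Can it happen, at some fixed order, when the noise rate is close to $\frac12$?
\end{enumerate}
The answer to each is yes. Theorems \ref{thm:pattern} and \ref{thm:est} settle the first two, for every order $d\ge3$ and every sample exponent strictly between $1$ and $d/2$. Theorem \ref{thm:half} settles the third.

The main idea is to generate entries by hashing coordinates with polynomials of constant degree. These hash functions have only constant independence. However, a minimal violation of expansion is so sparse that constant independence gives the same probability bound as full independence. At the same time, the polynomials provide a large family of long parity checks with a multiplicative structure, and linear algebra on these checks locates the errors.

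\section{Preliminaries}

An \emph{entry} is a $d$-element subset of $[n]$, and a \emph{pattern} is a set of entries. We identify an entry with its indicator vector in $\FF_2^n$. An even cover is then a nonempty set of entries with sum zero. The \emph{girth} of a pattern is the size of its smallest even cover.

A pattern is \emph{$(s,\beta)$-expanding} if, for $1\le j\le s$, any $j$ of its entries together contain more than $\beta j$ coordinates. An even cover of size $j$ contains at most $dj/2$ coordinates. Hence an $(s,d/2)$-expanding pattern has girth greater than $s$.

For $d=3$, the \emph{similarity graph} joins $u$ and $v$ if $\{u,a,b\}$ and $\{v,a,b\}$ are both observed for some $a,b$. Its edges are the two-step paths used in \cite{SY}. If paths join the three coordinates of an unobserved entry to those of an observed entry, then the sum modulo two of all these entries gives an even cover.

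An estimator is \emph{$L$-local} if it is a sum of terms, each depending on at most $L$ observed values. The terms may depend arbitrarily on the pattern and on how it was generated. Every polynomial of degree $L$ in the observations is $L$-local.

Throughout, ``with high probability'' means with probability $1-o(1)$ as $n\to\infty$. Implicit constants may depend on the fixed parameters, and $n$ is assumed large.

\section{Problem Statement and Model}

\subsection{Observations}

Fix $d\ge3$. The unknown tensor is $F=x^{\otimes d}$, where
\begin{equation}\label{eq:x}
0<|x_u|\le1\ \text{ for all } u\in[n],\qquad \sum_u|x_u|\ge n/2 .
\end{equation}
Write $F(e)=\prod_{u\in e}x_u$. For each entry $e$ of a pattern $\Omega$ we observe $M(e)\in[-1,1]$. The variables $M(e)$ are independent of each other and of the sampling procedure, and
\begin{equation}\label{eq:noise}
|\E M(e)-F(e)|\le\varepsilon,\qquad \PP\big(M(e)F(e)\le0\big)\le\eta .
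\end{equation}
Thus $\varepsilon$ bounds a deterministic perturbation, as in \cite{SY}, and $\eta$ bounds the probability of a wrong sign. The goal is to make the MEE $\|\hat F-F\|_{\max}$ small, where the maximum is over all of $[n]^d$.

In the \emph{sign model}, $x\in\{\pm1\}^n$, and $M(e)$ equals $-F(e)$ with probability $\eta$ and $F(e)$ otherwise. It satisfies \eqref{eq:noise} with $\varepsilon=2\eta$.

\subsection{Sampling pattern}\label{sec:pattern}

Fix $\kappa\in(0,d/2-1)$ and put $p=n^{-d/2-\kappa}$. Choose an integer $D$ with
\begin{equation}\label{eq:D}
\frac2D<1-\frac{2\kappa}{d-2}.
\end{equation}
This implies $D\ge3$ and $1/D<d/2-1-\kappa$. Set
\[
t=2d^2,\qquad \gamma=\frac{18^{-d}}{12\,d!}.
\]
Let $q$ be the least power of two such that $K:=q^D\ge2n/\gamma^2$, and let $b=\lfloor K/n\rfloor$. Then $q=\Theta(n^{1/D})$, $b=\Theta(1)$ and $K/2\le bn\le K$. Write $\FF$ for the field with $q$ elements, which contains $\FF_2$.

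Give each coordinate $b$ \emph{tokens}. For each token $\tau$, independently choose a hash function $h_\tau:\FF\to\FF^D$ whose components are independent uniform polynomials of degree less than $t$. The values of $h_\tau$ at any $t$ distinct points are independent and uniform.

We call the points of $\cX=\FF\times\FF^D$ \emph{cells}, so there are $qK$ cells. Token $\tau$ visits the cells on its \emph{curve}
\[
\Gamma_\tau=\{(z,h_\tau(z)):z\in\FF\}.
\]
A cell $w$ is \emph{full} if exactly $d$ tokens visit it and they belong to distinct coordinates. These coordinates form an entry $e(w)$. Define
\[
\Omega_1=\{e(w): w\text{ is full}\},\qquad \Omega=\Omega_1\cup\Omega_2,
\]
where $\Omega_2$ is independent of the hash functions and contains each entry independently with probability $p$. The estimator knows the hash functions and $\Omega_2$. Neither depends on $x$.

\section{Algorithm}

Write the sign of $x_u$ as $(-1)^{\xi_u}$ with $\xi\in\FF_2^n$. Without noise, the sign observed at a full cell $w$ would reveal
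\[
c_\xi(w)=\sum_{u\in e(w)}\xi_u .
\]
As a function of $w$, this is a linear combination of indicators of curves.

Let $\cP_k$ be the space of polynomials on $\cX$ with degree less than $k$ in each of the $D+1$ variables. If $k$ is a small constant multiple of $q$, then $\dim\cP_k$ is a constant fraction of the number of cells. On any one curve, however, these polynomials restrict to univariate polynomials of degree much less than $q$. A few linear conditions per curve therefore suffice to obtain a weight function $\omega$ with $\sum_w\omega(w)c_\xi(w)g(w)=0$ for all $g\in\cP_k$ and all $\xi$.

Applied to the noisy signs, the same sums give weighted moments of the set of errors. For small $\eta$ there are many more moments than errors, and the errors can be located from them. If the hash values were fully independent, a curve would be an unstructured set of $q$ points and this saving would disappear.

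\subsection{Formal Description}

Set
\begin{equation}\label{eq:ell}
\ell=\Big\lfloor\frac{\gamma q}{6t(D+1)}\Big\rfloor,\qquad \cR=\cP_{3\ell}.
\end{equation}

\noindent\textbf{Step 1: Computing the weights.}
Consider the space of functions $\omega:\cX\to\FF$ that vanish outside the full cells and satisfy
\begin{equation}\label{eq:omega}
\sum_{z\in\FF}\omega(z,h_\tau(z))\,z^i=0\qquad\text{for all tokens $\tau$ and all } 0\le i<\lfloor\gamma q\rfloor .
\end{equation}
If it has dimension $k$, Gaussian elimination finds $k$ cells at which values can be prescribed freely. Let $\omega$ be the solution that equals $1$ at these cells, and let $P$ be its support.

\medskip\noindent\textbf{Step 2: Locating the errors.}
For $w\in P$, put $y(w)=0$ if $M(e(w))>0$, and $y(w)=1$ otherwise. Compute a basis of
\begin{equation}\label{eq:A}
\cA=\Big\{a\in\cR:\ \sum_{w\in P}\omega(w)y(w)a(w)g(w)=0\ \text{ for all } g\in\cR\Big\}.
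\end{equation}
\emph{Flag} each $w\in P$ at which all members of $\cA$ vanish, and flip $y$ at the flagged cells.

\medskip\noindent\textbf{Step 3: Solving for the signs.}
Find any $\hat\xi\in\FF_2^n$ such that $c_{\hat\xi}$ equals the corrected $y$ on $P$. Put $\sigma_u=(-1)^{\hat\xi_u}$.

\medskip\noindent\textbf{Step 4: Averaging the remaining observations.}
Compute
\[
T_u=\frac{(d-1)!}{pn^{d-1}}\sum_{e\in\Omega_2\setminus\Omega_1:\ u\in e}M(e)\prod_{v\in e\setminus\{u\}}\sigma_v,
\qquad Z=\frac1n\sum_u\sigma_uT_u .
\]
Output $\hat F(u_1,\dots,u_d)=T_{u_1}\cdots T_{u_d}/Z^{d-1}$, clipped to $[-1,1]$. If Step 3 has no solution or $Z=0$, output zero.

\medskip
The linear systems in Steps 1--3 have dimensions $O(qK)=O(n^{4/3})$, so these steps take $O(n^4)$ field operations. Step 4 makes one pass over the data.

\section{Main Result}

\subsection{The pattern is disconnected}

\begin{theorem}\label{thm:pattern}
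Fix $d\ge3$, $\kappa\in(0,d/2-1)$ and $\beta\in[d/2,d/2+\kappa)$. Let
\[
\alpha=\frac{d/2+\kappa-\beta}{d-1-\beta}.
\]
There is $c>0$ such that the following hold with high probability, where $L=cn^{2\kappa/(d-2)}$.
\begin{enumerate}
\item[(a)] $|\Omega|=\Theta(n^{d/2-\kappa})$ and $|\Omega_1|=o(|\Omega|)$.
\item[(b)] $\Omega$ is $(cn^\alpha,\beta)$-expanding, and its girth exceeds $L$.
\item[(c)] In the sign model with uniform $x$ and any $\eta$, for all but $o(n^d)$ entries $e$, every $L$-local estimator satisfies $\E(\hat F(e)-F(e))^2\ge1$. The expectation is over $x$ and the noise.
\end{enumerate}
\end{theorem}

Part (c) says that local estimators do no better than the constant zero. The expansion in (b) is what the standard first-moment calculation gives for $\Omega_2$ alone. The girth is optimal up to logarithmic factors among all patterns of this size, by the hypergraph Moore bound \cite[Theorem 1.2]{HKM}. For $d=3$, the proof also shows that the similarity graph has $O(n^{1-2\kappa})$ edges in expectation, so almost every coordinate is isolated in it.

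\subsection{Estimation in polynomial time}

\begin{theorem}\label{thm:est}
Fix $d\ge3$ and $\kappa\in(0,d/2-1)$. There are constants $\eta_0=\eta_0(d,\kappa)>0$ and $C=C(d)$ such that, under \eqref{eq:x} and \eqref{eq:noise} with $\eta\le\eta_0$, the algorithm satisfies
\[
\|\hat F-F\|_{\max}\le C\Big(\varepsilon+\sqrt{\frac{\log n}{pn^{d-1}}}+\frac1n\Big)
\]
with high probability. The failure probability tends to zero uniformly over $x$ and the laws of the observations.
\end{theorem}

For $d=3$ the bound is $O(\varepsilon+\sqrt{n\log n/|\Omega|})$. After decreasing $\eta_0$ if necessary, we obtain the following.

\begin{corollary}\label{cor}
Fix $d$, $\kappa$ and $\beta$ as in Theorem \ref{thm:pattern}, and let $0<\eta\le\eta_0$.
\begin{enumerate}
\item[(a)] There is a sequence of patterns, with the size, expansion and girth given in Theorem \ref{thm:pattern}, on which polynomial-size circuits recover a random sign tensor exactly with high probability at noise rate $\eta$. Polynomial-size circuits also distinguish the observations from independent uniform signs with advantage $1-o(1)$.
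\item[(b)] Let $F=\sum_{k=1}^r\lambda_kx_k^{\otimes d}$ with $r$ fixed and $x_k\in\{\pm1\}^n$. Suppose that the weights are known and that the $2^r$ sums $\sum_k\pm\lambda_k$ differ pairwise by at least $\Delta>0$. If the observations are independent and $\PP(|M(e)-F(e)|\ge\Delta/2)\le\eta$, then $F$ can be recovered exactly from $\Omega$ in polynomial time with high probability.
\end{enumerate}
\end{corollary}

Part (a) disproves the connectivity hypothesis. It also disproves, over $\FF_2$, the assumption that noisy codewords are pseudorandom for every sparse matrix of large dual distance or good expansion.

\subsection{Noise rates close to one half}

\begin{theorem}\label{thm:half}
For every $\eta\in(0,\frac12)$ there are an integer $d$ and $\delta>0$ such that, for infinitely many $n$, there is a matrix $G\in\FF_2^{m\times n}$ with the following properties.
\begin{enumerate}
\item[(a)] We have $n^2\le m\le n^{1/\delta}$, each row has at most $d$ ones, and any set of at most $n^\delta$ rows is linearly independent.
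\item[(b)] There is a polynomial-size circuit that, for every $\xi\in\FF_2^n$, recovers $\xi$ with high probability from $G\xi$ with each bit flipped independently with probability $\eta$.
\end{enumerate}
\end{theorem}

In tensor language, the rows of $G$ are observed positions of $(1,x)^{\otimes d}$, where $x_u=(-1)^{\xi_u}$ and the constant coordinate pads short rows.

\subsection{Discussion of Assumptions}

Our results do not refute the conjecture of \cite{BM} for uniform sampling, or cryptographic assumptions about uniformly random sparse matrices. They show that these conjectures cannot follow from girth or expansion alone. The estimator uses the hash functions, and we do not know whether the unlabeled pattern suffices for a uniform algorithm.

The constant $\eta_0$ is very small, and we have not optimized it. In the sign model, any fixed rate below $\frac12$ can be reduced to $\eta_0$ by observing each entry a constant number of times and taking a majority. The proof of Theorem \ref{thm:pattern}(c) is unaffected by such repetition. With one observation per entry, order three and noise close to $\frac12$ remains open.

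We treat rank one, which contains the hard instances of \cite{BM}, and the finite-rank class in Corollary \ref{cor}(b). We make no claim for the general latent variable model of \cite{SY}.

\section{Proof}\label{sec:proof}

This section proves Theorem \ref{thm:est} and Corollary \ref{cor}. We show that Step 2 corrects every error on $P$, and that the corrected equations determine most of the signs.

\subsection{Analyzing the error locator}

\begin{lemma}\label{lem:checks}
At most $\gamma qK$ full cells lie outside $P$. For all $\xi\in\FF_2^n$ and $a,g\in\cR$,
\[
\sum_{w\in P}\omega(w)c_\xi(w)a(w)g(w)=0 .
\]
\end{lemma}

\begin{proof}
System \eqref{eq:omega} has one unknown for each full cell and at most $bn\cdot\gamma q\le\gamma qK$ equations. By construction, $|P|$ is at least the dimension of its solution space. This proves the first claim.

Let $u(\tau)$ be the coordinate that owns token $\tau$. Since $\omega$ vanishes outside $P$, and all cells of $P$ are full, the sum equals
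\[
\sum_\tau\xi_{u(\tau)}\sum_{z\in\FF}\omega(z,h_\tau(z))\,(ag)(z,h_\tau(z)).
\]
By \eqref{eq:ell}, the polynomial $z\mapsto(ag)(z,h_\tau(z))$ has degree at most $t(D+1)(6\ell-2)<\lfloor\gamma q\rfloor$. Each inner sum therefore vanishes by \eqref{eq:omega}.
\end{proof}

Say that a space $\cR$ of functions \emph{isolates $w$ from $E$} if some $g\in\cR$ is nonzero at $w$ and vanishes on $E\setminus\{w\}$. This property is preserved when $E$ shrinks. The next lemma is the standard error-location argument \cite{Pel,DK,SSV}. We state it generally because it is used again in Section \ref{sec:half}.

\begin{lemma}\label{lem:locate}
Let $\omega$ be an $\FF$-valued function with finite support $P$, and let $\cR$ be a linear space of functions on the same domain. Let $c:P\to\FF_2$ satisfy $\sum_{w\in P}\omega(w)c(w)a(w)g(w)=0$ for all $a,g\in\cR$. Put $y=c+1_E$ for some $E\subseteq P$, and define $\cA$ by \eqref{eq:A}. If $\cR$ isolates $w\in P$ from $E$, then $w$ is flagged if and only if $w\in E$.
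\end{lemma}

\begin{proof}
By the assumption on $c$, a function $a\in\cR$ lies in $\cA$ exactly when $\sum_{v\in E}\omega(v)a(v)g(v)=0$ for all $g\in\cR$. Let $g_w$ isolate $w$. If $w\in E$, taking $g=g_w$ gives $a(w)=0$ for every $a\in\cA$. If $w\notin E$, then $g_w$ vanishes on $E$, so it is a member of $\cA$ that is nonzero at $w$.
\end{proof}

We now show that, for a random error set of constant density, every cell is isolated. The first step is a dimension count of the kind used in \cite{NW}. The second step triples the degree and makes the failure probability exponentially small.

\begin{lemma}\label{lem:isolate}
Let $E_0$ contain each cell independently with probability $\eta\le\frac12(\ell/q)^{D+1}$. For each $w\in\cX$, the space $\cP_{3\ell}$ isolates $w$ from $E_0$ with probability at least $1-2^{2-\ell}$.
\end{lemma}

\begin{proof}
Each cell defines an evaluation functional on $\cP_\ell$. For $E\subseteq\cX$, let $\overline E$ be the set of cells whose functionals lie in the span of those of $E$. Then $w\notin\overline E$ exactly when some member of $\cP_\ell$ vanishes on $E$ but not at $w$.

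Choose $S\subseteq\FF$ with $|S|=\ell$. By interpolation, the functionals of the grid $S^{D+1}$ are linearly independent, so $|\overline E\cap S^{D+1}|\le|E|$. Both $\cP_\ell$ and the law of $E_0$ are translation invariant. Hence $\PP(w\in\overline{E_0})$ does not depend on $w$, and
\[
\ell^{D+1}\,\PP(w\in\overline{E_0})\le\E|E_0|=\eta q^{D+1}.
\]
The family $\cD=\{E:w\notin\overline E\}$ therefore has probability at least $\frac12$.

By Proposition \ref{prop:tal}, with probability at least $1-2^{2-\ell}$ there are $E_1,E_2\in\cD$ with $|E_0\setminus(E_1\cup E_2)|<\ell$. For $i=1,2$, take $g_i\in\cP_\ell$ that vanishes on $E_i$ but not at $w$. For each $v\ne w$ in $E_0\setminus(E_1\cup E_2)$, take an affine function that vanishes at $v$ but not at $w$. The product of all these polynomials has degree at most $3(\ell-1)$ in each variable, and it isolates $w$.
\end{proof}

\subsection{The corrected equations determine most signs}

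\begin{lemma}\label{lem:kernel}
With high probability, every $\zeta\in\FF_2^n$ with $c_\zeta=0$ on $P$ has Hamming weight less than $n/8$ or greater than $7n/8$.
\end{lemma}

\begin{proof}
Fix $\zeta$ with weight in $[n/8,7n/8]$, and let $N$ count the full cells at which $c_\zeta=1$. At least $(n/9)^d/d!$ entries meet the support of $\zeta$ in exactly one coordinate. A given cell is full and produces a given entry with probability
\[
b^dK^{-d}(1-1/K)^{bn-d}\ge\tfrac14(2n)^{-d}.
\]
Thus $\E N\ge3\gamma qK$. Changing one of the $bn\le K$ hash functions changes $N$ by at most $2q$. The bounded differences inequality gives
\[
\PP(N\le2\gamma qK)\le\exp\Big(-\frac{2(\gamma qK)^2}{4q^2K}\Big)=e^{-\gamma^2K/2}\le e^{-n}.
\]
With probability at least $1-(2/e)^n$, every such $\zeta$ has $N>2\gamma qK$. By Lemma \ref{lem:checks}, one of these $N$ cells lies in $P$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:est}}

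Take
\[
\eta_0=\frac12\Big(\frac{\gamma}{7t(D+1)}\Big)^{D+1},
\]
which satisfies the condition of Lemma \ref{lem:isolate} for large $n$. Condition on hash functions for which the conclusion of Lemma \ref{lem:kernel} holds and distinct full cells produce distinct entries. The latter holds with high probability by Lemma \ref{lem:seed} below.

\medskip\noindent\emph{Recovering the signs.}
Let $E=\{w\in P:y(w)\ne c_\xi(w)\}$, with $y$ taken before correction. By \eqref{eq:noise}, cells belong to $E$ independently, each with probability at most $\eta_0$. We can therefore couple $E\subseteq E_0$, where $E_0$ contains each cell independently with probability $\eta_0$.

Since $qK\,2^{2-\ell}=o(1)$, Lemma \ref{lem:isolate} shows that with high probability $\cR$ isolates every cell from $E$. By Lemmas \ref{lem:checks} and \ref{lem:locate}, the flagged set is then exactly $E$. Step 3 has a solution, and every solution satisfies $c_{\hat\xi+\xi}=0$ on $P$. Consequently $\sigma$ or $-\sigma$ differs from the sign vector of $x$ in fewer than $n/8$ places. By \eqref{eq:x},
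\[
\mu:=\frac1n\sum_u\sigma_ux_u\qquad\text{satisfies}\qquad \tfrac14\le|\mu|\le1 .
\]

\noindent\emph{Averaging.}
Condition also on the observations in $\Omega_1$, which fixes $\sigma$. The sampling indicators and observations used in Step 4 remain independent. In the expansion of $(n\mu)^{d-1}$, only $O(n^{d-2})$ index tuples contain a repetition or contain $u$. Also, $u$ lies in at most $bq=o(n^{d-2})$ entries of $\Omega_1$. Therefore
\[
|\E T_u-x_u\mu^{d-1}|\le\varepsilon+O(1/n).
\]
The sum defining $T_u$ has independent terms bounded by $1$, with total variance at most $pn^{d-1}$. This quantity is a positive power of $n$. Bernstein's inequality and a union bound give, with high probability,
\[
\max_u|T_u-x_u\mu^{d-1}|\le\theta:=\varepsilon+C'\Big(\sqrt{\frac{\log n}{pn^{d-1}}}+\frac1n\Big),
\]
where $C'$ depends only on $d$. It follows that $|Z-\mu^d|\le\theta$.

Substituting $x_u\mu^{d-1}$ for $T_u$ and $\mu^d$ for $Z$ in the output formula gives $F$ exactly. If $\theta\le4^{-d}/2$, the segment from these values to the actual ones stays in the region $|T_u|\le2$, $|Z|\ge4^{-d}/2$. There the formula has partial derivatives bounded in terms of $d$. If $\theta>4^{-d}/2$, clipping bounds the error by $2\le4^{d+1}\theta$. In both cases the MEE is at most a constant, depending on $d$, times $\theta$. \qed

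\subsection{Proof of Corollary \ref{cor}}

Decrease $\eta_0$ so that $\eta_0\le\min\{1/8,1/(4C)\}$. For a sign tensor with $\pm1$ observations we may take $\varepsilon=2\eta$. Theorem \ref{thm:est} then gives an MEE below $1$, so the signs of $\hat F$ equal $F$.

For (a), average over uniform $x$ and apply Markov's inequality. Some choice of the hash functions and $\Omega_2$ satisfies Theorem \ref{thm:pattern} and has conditional success probability $1-o(1)$. Build this choice into the circuit. To distinguish, accept if the signs of $\hat F$ agree with at least $3/4$ of the observations. In the sign model this happens with high probability. On any input, the signs of $\hat F$ have the form $\pm s^{\otimes d}$ with $s\in\{0,\pm1\}^n$. By Hoeffding's inequality, uniform observations are accepted with probability at most $2\cdot3^ne^{-|\Omega|/8}=o(1)$.

For (b), round each observation to the nearest signed sum of the weights. For each $k$, this gives independent $\pm1$ observations of $x_k^{\otimes d}$, each wrong with probability at most $\eta$. Recover the $r$ components separately. \qed

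\section{Proving that the pattern is disconnected}

\subsection{Sparse configurations behave as under full independence}

Call a list of entries \emph{thin} if, for every $i\ge1$, any $i$ members of the list together contain at least $(d-\frac32)(i-1)$ coordinates. The list may have repetitions. Put
\[
p_1=q\,b^dK^{1-d}=\Theta(n^{1+1/D-d}).
\]
Since $1/D<d/2-1-\kappa$, we have $p_1=o(p)$.

\begin{lemma}\label{lem:thin}
Let $e_1,\dots,e_j$ be a thin list. The probability that there are distinct full cells $w_1,\dots,w_j$ with $e(w_i)=e_i$ for all $i$ is at most $p_1^j$.
\end{lemma}

\begin{proof}
We first order the coordinates so that each lies in at most $t$ members of the list that contain an earlier coordinate. Let $U$ be a set of at least two coordinates, and suppose that $i\ge1$ members have at least two coordinates in $U$. They contain at most $|U|+(d-2)i$ coordinates in total. Thinness gives
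\[
(d-\tfrac32)(i-1)\le|U|+(d-2)i,\qquad\text{so}\qquad i\le2|U|+2d .
\]
Some $u\in U$ thus lies in at most $di/|U|\le2d+d^2\le t$ of these members. This is also true when $i=0$. Starting from $U=[n]$, place such a $u$ last, remove it, and repeat.

If the cells exist, then for each $i$ there are $z_i\in\FF$ and tokens $\tau_{i,u}$, one for each coordinate $u\in e_i$, such that
\begin{equation}\label{eq:collide}
h_{\tau_{i,u}}(z_i)\ \text{ has the same value for all } u\in e_i .
\end{equation}
A token visits only one cell for each $z$, and the cells are distinct. So the pairs $(\tau_{i,u},z_i)$ are all distinct. There are at most $(qb^d)^j$ such choices of points and tokens.

Fix one choice, and reveal the hash functions one coordinate at a time in the order above. When we reach $u$, each $e_i$ that contains $u$ and an earlier coordinate prescribes the value $h_{\tau_{i,u}}(z_i)$. There are at most $t$ prescriptions, and they concern distinct pairs. Given the past, they hold independently with probability $1/K$ each. There are $(d-1)j$ prescriptions altogether, so \eqref{eq:collide} holds for all $i$ with probability $K^{-(d-1)j}$. A union bound completes the proof.
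\end{proof}

We also need a standard count. Let $1\le\beta\le d$ and $\beta j\le n$, and put $v=\lfloor\beta j\rfloor$. The number of sets of $j$ entries containing at most $\beta j$ coordinates is at most
\begin{equation}\label{eq:count}
\binom nv\frac{v^{dj}}{j!}\le\big(C_0\,n^\beta j^{\,d-1-\beta}\big)^j,
\end{equation}
where $C_0$ depends only on $d$. Write $s=n^{2\kappa/(d-2)}$, and note that $s=o(n)$.

\begin{lemma}\label{lem:seed}
With high probability, distinct full cells produce distinct entries, and every subset of $\Omega_1$ of size at most $s$ is thin.
\end{lemma}

\begin{proof}
The list $(e,e)$ is thin. By Lemma \ref{lem:thin}, some entry is produced twice with probability at most $n^dp_1^2=O(n^{2+2/D-d})=o(1)$.

For the second claim, it suffices to show that $\Omega_1$ is $(s,d-\frac32)$-expanding. If it is not, take a minimal violating set $S$, of size $j\le s$. Every nonempty proper subset $S'$ of $S$ contains more than $(d-\frac32)|S'|$ coordinates. Hence $S$ itself contains at least $(d-\frac32)(j-1)$ coordinates, and $S$ is thin. By Lemma \ref{lem:thin} and \eqref{eq:count}, the probability that such an $S$ exists is at most
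\[
\sum_{1\le j\le s}\big(C_0\,n^{d-3/2}j^{1/2}p_1\big)^j .
\]
The quantity in parentheses is $O(n^{1/D-1/2+\kappa/(d-2)})$, which is $o(1)$ by \eqref{eq:D}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pattern}}

Part (a) follows from $|\Omega_1|\le qK=O(n^{1+1/D})$ and concentration of $|\Omega_2|$.

For (b), let $\Omega_3$ be an independent copy of $\Omega_2$. We prove the claim for the larger pattern $\Omega^+=\Omega\cup\Omega_3$. Fix a set $S$ of $j\le s$ entries. The probability that $S\subseteq\Omega^+$ and that the event of Lemma \ref{lem:seed} holds is at most
\[
\sum_{\text{thin }S_1\subseteq S}p_1^{|S_1|}(2p)^{j-|S_1|}\le(3p)^j,
\]
where the empty set counts as thin. We have $\alpha\le2\kappa/(d-2)$, so $cn^\alpha\le s$ for $c\le1$. By \eqref{eq:count}, the pattern $\Omega^+$ fails to be $(cn^\alpha,\beta)$-expanding with probability at most
\[
o(1)+\sum_{1\le j\le cn^\alpha}\Big(3C_0\,(j/n^\alpha)^{d-1-\beta}\Big)^j .
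\]
Since $\beta<d-1$, for small $c$ the $j$th term is at most $2^{-j}$. Each fixed term tends to zero, and so the sum tends to zero. The case $\beta=d/2$ gives the girth bound. After decreasing $c$, we may assume that $\Omega^+$ has girth greater than $L+1$ with high probability.

For (c), let $\mathcal B$ be the set of unobserved entries that are sums of at most $L$ entries of $\Omega$. If $\Omega_3$ meets $\mathcal B$, then $\Omega^+$ has an even cover of size at most $L+1$. Given $|\mathcal B|\ge1/p$, this has probability at least $\frac12$. Therefore $|\mathcal B|<1/p=o(n^d)$ with high probability.

Now let $e\notin\Omega\cup\mathcal B$, and let $S\subseteq\Omega$ have at most $L$ members. The vector $e$ is outside the span of $S$. For uniform $x$, the sign $F(e)$ is thus uniform and independent of the noiseless values on $S$, and hence of the observations on $S$. Every $L$-local estimator has $\E[\hat F(e)F(e)]=0$, and so $\E(\hat F(e)-F(e))^2=1+\E\hat F(e)^2\ge1$. \qed

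\medskip
Any two entries form a thin list, so both are observed with probability at most $(p+p_1)^2$. For $d=3$ this gives the stated bound $O(n^4p^2)=O(n^{1-2\kappa})$ on the expected number of edges of the similarity graph.

\section{Proof of Theorem \ref{thm:half}: large noise}\label{sec:half}

We replace curves by hyperplanes, which allows the space $\cR$ to have dimension close to half the number of points. The parameters $D$ and $q$ are chosen afresh in this section.

Let $\rho_D$ be the probability that a sum of $D$ independent uniform variables on $[0,1]$ is at most $(D-3)/2$. By the central limit theorem, $\rho_D\to\frac12$. Fix $D\ge4$ such that
\begin{equation}\label{eq:rho}
\rho_D>\eta+4c_1/D,
\end{equation}
where $c_1$ is the constant of Proposition \ref{prop:fk}. Let $k$ be a sufficiently large integer depending on $D$, and let $q=|\FF|$ tend to infinity through powers of two.

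\subsection{Construction}

Choose independent uniform affine functions $A_1,\dots,A_{kq}:\FF^D\to\FF$. Say that $u$ is \emph{incident} to a point $w$ if $A_u(w)=0$. This has probability $1/q$, and $u$ is incident to two given distinct points with probability $q^{-2}$.

Call a point \emph{typical} if between $k/2$ and $2k$ indices are incident to it. By Chernoff's bound, a point is atypical with probability at most $2e^{-k/8}\le1/(4D!)$. With probability at least $\frac34$, there are fewer than $q^D/D!$ atypical points.

The polynomials of total degree at most $q-1$ form a space of dimension $\binom{q-1+D}{D}\ge q^D/D!$. So a nonzero such polynomial $\omega$ vanishes at all atypical points. By the Schwartz--Zippel lemma, its support $P$ has at least $q^{D-1}$ points.

Form the incidence matrix over $\FF_2$ with rows indexed by $P$ and columns by $[kq]$. Let $G$ consist of a maximal linearly independent set of its columns, and let $n$ be their number. Each row of $G$ has at most $d=2k$ ones. The column space is unchanged, so the linear dependencies among the rows are unchanged too.

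\subsection{No short dependencies}

With high probability no two distinct points have $3D$ incident indices in common, because
\[
q^{2D}(kq\cdot q^{-2})^{3D}=o(1).
\]
Assume this event. Say that $U_0\subseteq[kq]$ \emph{pins} a point if that point is the unique common zero of some $3D$ of the functions indexed by $U_0$. Then $U_0$ pins every point incident to at least $3D$ of its members.

Suppose that a nonempty set $S$ of at most $L_0=q^{1/(12D)}/(2k)$ rows has sum zero. Let $U$ be the set of indices incident to some point of $S$, and put $v=|U|$. Then $1\le v\le q^{1/(12D)}$, and each index in $U$ is incident to at least two points of $S$.

Select each member of $U$ independently with probability $0.01$ to form $U_0$. Each point of $S$ has at least $k/2$ incident indices, so for large $k$ it is pinned with probability at least $0.99$. Thus the expected number of indices in $U$ that are selected, or are not incident to two pinned points, is at most $0.03v$. It follows that there are disjoint sets $U_0,U_1$ with $|U_0|\le0.03v$ and $|U_1|=\lceil0.97v\rceil$, such that each index in $U_1$ is incident to two points pinned by $U_0$.

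We bound the unconditional probability that such sets exist. Fix $U_0$ and $U_1$, and reveal the functions indexed by $U_0$. They pin at most $v^{3D}$ points. Each index in $U_1$ is then independently incident to two of them with probability at most $v^{6D}q^{-2}\le q^{-3/2}$. The union bound is at most
\[
\sum_{v\ge1}(kq+1)^{0.03v}\,(kq^{-1/2})^{0.97v}\le\sum_{v\ge1}q^{-v/3}=o(1).
\]

We may therefore fix the affine functions so that any set of at most $L_0$ rows of $G$ is independent. Then $\lfloor L_0\rfloor\le n\le kq$ and $q^{D-1}\le m\le q^D$. This proves (a) for a sufficiently small $\delta>0$.

\subsection{Decoding}

Let $\cR$ be the space of functions on $\FF^D$ given by polynomials of total degree at most $(D-3)(q-1)/2$. The indicator of $\{A_u=0\}$ is $1-A_u^{q-1}$. For $a,g\in\cR$, the polynomial $\omega\,(1-A_u^{q-1})\,ag$ has degree less than $D(q-1)$, so it sums to zero over $\FF^D$. Hence Lemma \ref{lem:locate} applies with $c=G\xi$ for every $\xi$.

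Let $\phi(r)$ be the probability that $\cR$ fails to isolate $w$ from a set containing each point independently with probability $r$. The space $\cR$ is invariant under invertible affine maps, so $\phi$ does not depend on $w$. Following \cite{KKMPSU}, we show that $\phi(\eta)\le q^{-2}$.

Give the points independent uniform arrival times in $[0,1]$. A point is isolated from the earlier points exactly when its evaluation functional enlarges their span. This happens $\dim\cR$ times. Counting monomials with all exponents below $q$ gives
\begin{equation}\label{eq:area}
\int_0^1(1-\phi(r))\,dr=\frac{\dim\cR}{q^D}=\rho_D+o(1).
\end{equation}

Failure to isolate $w$ is an increasing event that depends only on the other $q^D-1$ points. It is invariant under the invertible affine maps fixing $w$, which act transitively on those points. Suppose that $\phi(\eta)>q^{-2}$. Proposition \ref{prop:fk} then gives $\phi(r)>1-q^{-2}$ for all $r\ge\eta+3c_1/D$. The integral in \eqref{eq:area} is then at most $\eta+3c_1/D+q^{-2}$, which contradicts \eqref{eq:rho} for large $q$.

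Finally, fix $n$ linearly independent rows of $G$. Apply Step 2 of the algorithm to the received bits, with this $\omega$ and $\cR$. By Lemma \ref{lem:locate}, the bits in all $n$ fixed rows are correct afterwards with probability at least $1-nq^{-2}=1-o(1)$. Solving these $n$ equations gives $\xi$. All the linear systems have dimensions $O(q^D)=n^{O(1)}$, which proves (b). \qed

\appendix
\section{Useful Results}

Let $\PP_r$ be the law of $N$ independent Bernoulli$(r)$ variables. The first result is the two-point case of \cite[Theorem 3.1.1]{Tal}. Lemma \ref{lem:isolate} applies it to indicator vectors of sets of cells.

\begin{proposition}[Talagrand]\label{prop:tal}
Let $\cD\subseteq\{0,1\}^N$ have $\PP_r(\cD)>0$. For $y\in\{0,1\}^N$, let
\[
f(y)=\min_{y',y''\in\cD}\big|\{i:y_i\notin\{y'_i,y''_i\}\}\big| .
\]
Then $\PP_r(f\ge\ell)\le2^{-\ell}\,\PP_r(\cD)^{-2}$ for every $\ell\ge0$.
\end{proposition}

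The second result is \cite[Theorem 2.1]{FK}.

\begin{proposition}[Friedgut--Kalai]\label{prop:fk}
There is an absolute constant $c_1$ with the following property. Let $\cD\subseteq\{0,1\}^N$ be increasing and invariant under a transitive group of permutations of the coordinates, and let $0<\zeta<\frac12$. If $\PP_r(\cD)>\zeta$, then $\PP_{r'}(\cD)>1-\zeta$ whenever
\[
r+c_1\frac{\log(1/(2\zeta))}{\log N}\le r'\le1 .
\]
\end{proposition}

\end{document}
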